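# Brave Induction from Noise: a square-root law for the size of hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how short a solution of brave induction can be when the observation is pure noise. We consider function-free clausal hypotheses that introduce no new predicates, background knowledge consisting of facts, and both positive and negative examples. Suppose that $n$ individuals are labelled at random and that arithmetic is the background knowledge. The shortest cautious solution has $\Theta(n/\log n)$ literals with high probability. We prove that the shortest brave solution has $\Theta(\sqrt{n/\log n})$. The upper bound holds for every labelling, and the lower bound holds under any background facts fixed in advance. If the last $u\le n/2$ individuals are unobserved, the size becomes $\Theta(n/(u+\sqrt{n\log n}))$. For random relations of arity at least two, the square-root law holds up to logarithmic factors with no background knowledge at all. In that setting, a random binary relation is almost quadratically cheaper to explain than the inequality relation.

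**Keywords** brave induction · inductive logic programming · minimal models · compression

## 1 Introduction

### 1.1 Brave Induction

Sakama and Inoue (2009) call a hypothesis $H$ a solution of *brave induction* for an observation $O$ under background knowledge $B$ if some minimal model of $B\wedge H$ satisfies $O$. They place this notion between two others. *Cautious induction* asks that $B\wedge H$ be consistent and that all its minimal models satisfy $O$. *Learning from satisfiability* (LFS) asks only for some model satisfying $O$. They also prove that brave and cautious solutions exist for exactly the same observations (their Proposition 2.2). The advantage of brave induction must therefore lie in the kind of solutions it admits, and in particular in their brevity.

*Example 1.1* Their motivating observation gives the origin of each student in a class. It has the brave solution

$$euro(x)\vee asia(x)\vee usa(x)\leftarrow student(x).$$

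This clause works however large the class is and however the origins are distributed. Their Example 6.6 shows that a similar clause fails for the courses taken by students, because a student may take several. They do not ask how large a successful hypothesis has to be when the alternatives are not exclusive.

### 1.2 Compression as Evidence

A hypothesis much shorter than the data is commonly taken as evidence of a regularity (Blumer *et al.* 1987; Muggleton *et al.* 1992; Conklin and Witten 1994). The reason is that random data have no short explanation. This reasoning is valid for cautious induction, where the hypothesis determines the labels. It fails for LFS, where the empty hypothesis covers every consistent observation. Where does brave induction stand?

*Example 1.2* Each of $n$ students tosses a coin, and we observe $p(x)$ for heads and $\neg p(x)$ for tails. Seat the students in $\sqrt n$ rows of length $\sqrt n$, and let $w_i$ be the number of heads in row $i$. The outcome is a minimal model of the statement

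> for every $i$, row $i$ contains at least $w_i$ heads.

The statement mentions only $\sqrt n$ numbers, and each instance of it concerns only $\sqrt n$ students. This suggests that noise has a brave explanation far shorter than itself.

### 1.3 Outline of the Paper

We determine how far this effect goes. Throughout, the language is function-free, the background knowledge consists of facts, and a hypothesis can neither introduce predicates nor extend the background predicates.

Section 2 proves lower bounds for random observations. Section 3 matches them, up to constant factors, for unary concepts under arithmetic background knowledge. For complete random observations, the brave size has the order of the square root of the cautious size. Section 3 also finds the order of the brave size when a final segment of at most half the individuals is unobserved, and it identifies the sources of independent data that behave like Example 1.1.

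Section 4 removes the background knowledge for random relations of arity at least two, at the cost of logarithmic factors. Section 5 discusses answer set programming and related work, and Section 6 concludes.

## 2 The Size of Solutions

### 2.1 Logical Framework

The constants are $D=\{0,\dots,n-1\}$, and all interpretations are Herbrand interpretations. A fixed finite set of predicates of positive arity is divided into *background* and *target* predicates. Let $T\neq\emptyset$ be the set of ground target atoms, and put $N=|T|$.

The *background knowledge* $B$ is a set of ground background atoms. A *hypothesis* is a finite set of non-empty, universally quantified clauses

$$A_1\vee\dots\vee A_i\leftarrow A_{i+1}\wedge\dots\wedge A_j$$

in which background predicates occur only in bodies. Its *size* is the number of occurrences of atoms. Recursion is allowed, and a variable in a head need not occur in the body.

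An *observation* $O$ is a consistent set of ground target literals. An atom of $T$ is *unobserved* if it occurs in $O$ with neither sign. We write $u$ for the number of unobserved atoms and call $O$ *complete* if $u=0$.

**Definition 2.1 (brave and cautious size)** The least size of a solution of brave induction for $O$ under $B$ is written $br(B,O)$. The least size of a solution of cautious induction is written $cau(B,O)$.

**Definition 2.2 (random observation)** Fix $B$ and the set of unobserved atoms. A *random observation* gives every other atom of $T$ a sign by an independent fair coin.

Logarithms have base 2, and $n$ is assumed sufficiently large. *With high probability* means with probability tending to 1 as $n\to\infty$. Implied constants may depend on the set of predicates.

Background atoms can be evaluated in advance. Take all ground instances of $H$, discard those containing a background atom outside $B$, and delete the background atoms from the rest. Call the result $H_B$. Since background predicates occur only in bodies, the minimal models of $B\wedge H$ are the sets $B\cup X$ such that $X\subseteq T$ is a minimal model of $H_B$. We usually omit $B$ and speak of $X$ as the model.

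### 2.2 Lower Bounds

The first lemma is a weighted form of the counting argument used in monotone local search (Fomin *et al.* 2019).

**Lemma 2.1** *(probability of minimality) Let $P$ be a ground clausal theory over $N$ atoms, with at most $w\ge1$ atoms in each head. Let $X$ contain each atom independently with probability $\theta\in(0,1)$, and suppose that $\varepsilon=(1-\theta)/w\le\theta$. Then $X$ is a minimal model of $P$ with probability at most $(1-\varepsilon)^N$.*

*Proof* For a set $Y$ of atoms, put
$$f(Y)=\sum_{M\supseteq Y}w^{-|M\setminus Y|},$$
where $M$ ranges over minimal models. We show $f(Y)\le1$ by downward induction on $Y$. If $Y$ is a model, only $M=Y$ can contribute. Otherwise $Y$ violates a clause. Every model containing $Y$ contains one of its head atoms $A$, and none of these is in $Y$. Hence $f(Y)\le w^{-1}\sum_A f(Y\cup\{A\})\le1$.

Multiply this inequality by $(\theta-\varepsilon)^{|Y|}(1-\theta)^{N-|Y|}$ and sum over $Y$. The right side becomes $(1-\varepsilon)^N$. On the left, a minimal model $M$ contributes
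$$(1-\theta)^{N-|M|}\sum_{Y\subseteq M}(\theta-\varepsilon)^{|Y|}\varepsilon^{|M\setminus Y|}=\theta^{|M|}(1-\theta)^{N-|M|},$$
which is the probability that $X=M$. □

A hypothesis of size at most $s\le N$ has $O(N)$ variables. Each atom occurrence is specified by its predicate, its arguments, its side of the arrow, and whether it ends a clause. So there is a constant $\kappa$ such that, up to renaming variables, there are at most $n^{\kappa s}$ such hypotheses.

**Theorem 2.2** *(lower bounds) Let $B$ be any background knowledge and $O$ a random observation. For $1\le s\le N$ and $w\geq 1$, the probability that $O$ has a brave solution of size at most $s$, with at most $w$ atoms in each head, is at most*
$$2^u\,n^{\kappa s}\,e^{-N/(2w)}.\tag{1}$$
*If $u\le N/2$, then with high probability*
$$br(B,O)=\Omega\!\left(\frac{N}{u+\sqrt{N\log n}}\right),\qquad cau(B,O)=\Omega\!\left(\frac N{\log n}\right).$$

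*Proof* By Lemma 2.1 with $\theta=1/2$, one such hypothesis has at most $2^Ne^{-N/(2w)}$ minimal models. Each satisfies exactly one of the $2^{N-u}$ possible observations. A union bound gives (1).

Put $V=u+\sqrt{N\log n}$ and $s=\lfloor cN/V\rfloor$ for a small constant $c>0$. If $s\ge1$, take $w=s$. The natural logarithm of (1) is then at most $V+\kappa cV-V/(2c)$, which tends to $-\infty$. If $s=0$, only the empty hypothesis is available, and it covers only one observation. In both cases $br(B,O)\ge s+1>cN/V$ with high probability.

A hypothesis is a cautious solution for at most one of the possible observations. So $cau(B,O)\le s$ has probability at most $n^{\kappa s}2^{-N/2}$, which gives the second bound. □

## 3 Short Solutions under Arithmetic

### 3.1 Computation

Let $p$ be the only target predicate and let it be unary, so that $N=n$. The background knowledge is
$$B_{ar}=\{add(x,y,z)\mid x+y=z\}\cup\{mul(x,y,z)\mid xy=z\},$$
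where $x,y,z\in D$. The individuals are numbered so that the observed ones are $0,\dots,m-1$, with $m=n-u\ge n/2$.

Example 1.2 spends a logarithmic number of bits on each row, which is too much to match Theorem 2.2. We need a constant number of bits per row, in a form that a short clause can decode. The construction has three steps.

**Step 1: Certifying the weight of a matrix**

We fix the total of the row sums by conditions on pairs of rows, following an idea of Lecomte and Ramakrishnan (2026). We describe these conditions compactly by two-level hashing (Fredman *et al.* 1984) with a unary encoding (Schmidt and Siegel 1990).

**Definition 3.1 (certificate)** Let $q$ be a prime. A *certificate* is a list
$$(a;\ \rho_0,\dots,\rho_{q-1};\ \mu_0,\dots,\mu_{2q-1})$$
of non-negative integers with $a<q$, $\sum_i\rho_i\le(q-1)/2$ and $\sum_v\mu_v=q$. Given a $q\times q$ matrix of zeros and ones with row sums $w_0,\dots,w_{q-1}$, put
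$$v_i=w_i+(ai\bmod q).$$
The matrix *fits* the certificate if, for all $i\ne j$,
$$\rho_i<\mu_{v_i}\quad\text{and}\quad(v_i,\rho_i)\ne(v_j,\rho_j).\tag{2}$$

**Lemma 3.1** *(certificates) Every such matrix fits some certificate. Matrices that fit the same certificate have the same number of ones.*

*Proof* For $i<j$, the equation $v_i=v_j$ implies $a(i-j)\equiv w_j-w_i\pmod q$. This holds for only one $a<q$. Hence, for some $a$, at most $\binom q2/q=(q-1)/2$ pairs satisfy $v_i=v_j$. Take this $a$ and put
$$\rho_i=|\{j<i\mid v_j=v_i\}|,\qquad\mu_v=|\{i\mid v_i=v\}|.$$
This is a certificate, and the matrix fits it.

For any matrix fitting a given certificate, $i\mapsto(v_i,\rho_i)$ is an injection into $\{(v,\rho)\mid0\le\rho<\mu_v\}$. This set has $q$ elements, so the map is a bijection. Therefore
$$\sum_iw_i=\sum_vv\mu_v-\sum_i(ai\bmod q),$$
and the right side depends only on the certificate. □

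*Example 3.1* Let $q=3$, $a=1$, $\rho=(0,0,1)$, $\mu_2=1$ and $\mu_3=2$. Matrices with row sums $(2,2,1)$ or $(3,1,1)$ fit this certificate. It fixes the total 5 without fixing the row sums.

Write each entry $k$ of a certificate as $k$ zeros followed by a one. The length is at most $(3q+1)+(q-1)+(q-1)/2+q\le6q$, and we pad it to $6q$ bits with ones. Counting from zero, entry number $i$ is the number of zeros preceded by exactly $i$ ones. Any entry can thus be extracted by one scan with two counters.

**Step 2: Turning tests into clauses**

**Definition 3.2 (test)** A *test* is a finite sequence of instructions without loops. Operands are constants or results of earlier instructions. An instruction does one of the following:

- guess an element of $D$;
- compute $x+y$, $x-y$, $xy$, $\lfloor x/y\rfloor$ or $x\bmod y$;
- compute $sel(\beta,x,y)$, which is $x$ if $\beta=1$ and $y$ if $\beta=0$;
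- compute the truth value, 0 or 1, of $x\le y$ or of $p(x)$;
- assert that a value is 1.

A run is *successful* if all results are defined and lie in $D$, and all assertions hold.

Equality comparisons and Boolean operations take $O(1)$ instructions.

**Lemma 3.2** *(tests as clauses) Fix $t,f\in D$. For every test with $L$ instructions there is a clause $C$ of size $O(L)$ with the following property. Whenever $X\subseteq T$ contains $p(t)$ but not $p(f)$, the interpretation $B_{ar}\cup X$ violates $C$ iff the test has a successful run on $X$.*

*Proof* We express each instruction by a conjunction of $O(1)$ literals, using fresh auxiliary variables.

A guess is a new variable. Addition, subtraction and multiplication are single atoms, and the assertion $\beta=1$ is $add(\beta,0,1)$. The condition $x\le y$ is $add(x,d,y)$, and $x<y$ is $x+1\le y$. Quotient and remainder are given by $x=ky+r$ and $r<y$. The equation $z=sel(\beta,x,y)$ is
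$$add(\beta,\beta',1)\wedge mul(\beta,x,x')\wedge mul(\beta',y,y')\wedge add(x',y',z),$$
which also forces $\beta\in\{0,1\}$. That $\beta$ is the truth value of $x\le y$ is expressed by
$$sel(\beta,x,0)\le y\ \wedge\ sel(\beta,0,y)<sel(\beta,1,x).$$
That $\beta$ is the truth value of $p(x)$ is expressed by
$$p(sel(\beta,x,t))\wedge\neg p(sel(\beta,f,x)).$$
Here nested expressions abbreviate auxiliary variables.

The conjunction of all these literals is satisfiable in $B_{ar}\cup X$ exactly when there is a successful run. Let $C$ be its negation. Only atoms of $p$ occur in the head of $C$. □

**Step 3: Storing and checking the certificates**

Choose the prime $q$ by Bertrand's postulate as follows.

- *Case I:* $u<100\sqrt{n\log n}$. Take $\sqrt{n/\log n}\le q\le2\sqrt{n/\log n}$.
- *Case II:* $u\ge100\sqrt{n\log n}$. Take $25n/u\le q\le50n/u$.

In both cases $q^2\le4n/\log n\le m$ and
$$q=O\!\left(\frac n{u+\sqrt{n\log n}}\right).\tag{3}$$

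Put $G=\lceil m/q^2\rceil\le2n/q^2$. For $g<G$, *square $g$* of an interpretation is the $q\times q$ matrix whose entry $(i,j)$ is the truth value of
$$p\bigl(\min(gq^2,\,m-q^2)+iq+j\bigr).$$
The squares cover exactly the observed atoms, and the last two may overlap. For each square of $O$, choose a certificate that it fits. We now define a set $M$ satisfying $O$, a small theory $H_0$, and a way of fetching the $6q$ bits of certificate $g$.

*In Case I the certificates are stored in the hypothesis.* If $O$ has no positive literal, the empty hypothesis is a solution. If it has no negative literal, $\{p(x)\}$ is one. Otherwise choose $p(t),\neg p(f)\in O$, let $M$ be the set of positive literals of $O$, and put $H_0=\{p(t)\}$.

A constant holds $\lambda=\lfloor\log n\rfloor$ bits, so a certificate occupies $K=\lceil6q/\lambda\rceil$ constants. Given $g$, these are selected by $O(GK)$ comparisons and selections. Since $G\le2\log n$, we have $GK=O(q)$. Repeated division by 2 unpacks the bits in $O(q)$ further instructions.

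*In Case II the certificates are stored in the unobserved atoms.* Concatenate them into a string of $\ell=6qG$ bits. Then
$$2\ell\le24n/q\le24u/25\le u-2.$$
Put $t=n-1$ and $f=n-2$. Let $M$ consist of the positive literals of $O$, the atom $p(t)$, and one atom for each $k<\ell$. This atom is $p(m+2k)$ if bit $k$ is 1, and $p(m+2k+1)$ otherwise. Let $H_0$ consist of $p(t)$ and
$$p(x)\vee p(y)\leftarrow add(k,d,\ell-1)\wedge add(k,k,z)\wedge add(m,z,x)\wedge add(x,1,y),\tag{4}$$
where $\ell-1$ and $m$ are constants. Certificate $g$ is fetched in $O(q)$ instructions by reading $p(m+2k)$ for $6qg\le k<6q(g+1)$.

In either case, consider the following test.

1. Guess $g,i,j$ and assert $g<G$, $i<q$, $j<q$ and $i\ne j$.
2. Fetch certificate $g$, and extract $a$, $\rho_i$ and $\rho_j$.
3. Read rows $i$ and $j$ of square $g$, compute $v_i$ and $v_j$, and extract $\mu_{v_i}$.
4. Assert that (2) fails.

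The test has $O(q)$ instructions. Let $C$ be its clause under Lemma 3.2, and put $H=H_0\cup\{C\}$.

**Lemma 3.3** *(soundness) $H$ has size $O(q)$, and $M$ is a minimal model of $H$ under $B_{ar}$.*

*Proof* The size bound is immediate, and $M$ satisfies $H_0$. Let $X\subseteq M$ satisfy $H_0$. Then $X$ contains $p(t)$ but not $p(f)$. In Case II, clause (4) requires one atom from each storage pair, and $M$ has only one. So in both cases $X$ agrees with $M$ on all unobserved atoms, and the test fetches the chosen certificates.

Once the assertions of line 1 hold, no computation leaves $D$: each value is a stored constant, is bounded by the address of an atom, or is at most $\max(q^2,6q)<n$. By Lemma 3.2, $X$ satisfies $C$ iff every square of $X$ fits its certificate.

In particular, $M$ satisfies $C$. If $X$ satisfies $C$ too, Lemma 3.1 shows that every square has equally many ones in $X$ and in $M$. As $X\subseteq M$, they agree on every square. Hence $X=M$. □

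### 3.2 The Square-Root Law

**Theorem 3.4** *(square-root law) Let $p$ be unary, and let the last $u\le n/2$ individuals be the unobserved ones. Every observation $O$ satisfies*
$$br(B_{ar},O)=O\!\left(\frac n{u+\sqrt{n\log n}}\right),\qquad cau(B_{ar},O)=O\!\left(\frac n{\log n}\right).$$
*For a random observation, both bounds are tight up to constant factors with high probability. If $u\ge100\sqrt{n\log n}$, a single hypothesis of size $O(n/u)$ is a brave solution for all these observations.*

*Proof* The brave bound follows from Lemma 3.3 and (3). The hypothesis of Case II does not depend on $O$.

For the cautious bound, store the $m$ labels in $\lceil m/\lambda\rceil$ constants. A test can guess $x\le m-1$, select the constant holding its label, unpack that constant, and assert that the label is 1. It has $O(n/\log n)$ instructions and never reads $p$. Use its conjunction from the proof of Lemma 3.2 as the body of a definite clause with head $p(x)$. The least model satisfies $O$.

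Tightness is Theorem 2.2. □

Thus up to about $\sqrt{n\log n}$ missing labels do not affect the order of the brave size. Beyond that point the size is inversely proportional to their number. When the last one percent of the labels is missing, a hypothesis of bounded size covers every labelling of the rest.

Below the square-root threshold, a brave solution is evidence against noise. The next result measures its strength.

**Corollary 3.5** *(significance) There are constants $s_0,c>0$ such that, for $s_0\le s\le c\sqrt{n/\log n}$, a random complete observation of a unary predicate satisfies*
$$\Pr[\,br(B_{ar},O)\le s\,]=2^{-\Theta(n/s)}.$$

*Proof* For small $c\le1$, (1) with $w=s$ is at most $e^{-n/(4s)}$. Conversely, choose a constant $c'\ge100$ such that the hypothesis of Case II has size at most $c'n/u$. Put $s_0=3c'$ and $u=\lceil c'n/s\rceil$, so that $100\sqrt{n\log n}\le u\le n/2$. That hypothesis has size at most $s$ and at least $2^{n-u}$ minimal models. It therefore covers a random complete observation with probability at least $2^{-u}$. □

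We now return to Example 1.1. Let there be several unary target predicates, and call the set of those true of an individual its *profile*. Fix a probability distribution on profiles, with support $\mathcal P$. The constants below may depend on it.

**Theorem 3.6** *(dichotomy) Let $O$ be the complete observation obtained by drawing the profiles of the $n$ individuals independently.*

1. *If no member of $\mathcal P$ properly contains another, one constant-free hypothesis, independent of $n$, is a brave solution for every outcome.*
2. *Otherwise $br(B_{ar},O)=\Theta(\sqrt{n/\log n})$ with high probability. The lower bound holds under any background knowledge fixed in advance.*

*Proof* (1) For each profile $S\notin\mathcal P$, take the clause
$$\bigvee_{p\notin S}p(x)\leftarrow\bigwedge_{p\in S}p(x).$$
The models are the interpretations with all profiles in $\mathcal P$. None properly contains another, so all are minimal.

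(2) For the upper bound, apply Theorem 3.4 to each predicate and take the union of the hypotheses. They share no target predicate, so the union of their minimal models is minimal.

For the lower bound, take $P\subsetneq Q$ in $\mathcal P$, and let $E$ be the set of individuals with profile $P$ or $Q$. With high probability $|E|\ge\delta n$ for a constant $\delta>0$. Condition on such an $E$ and on the profiles outside it. Members of $E$ then have profile $Q$ independently, with a fixed probability $\theta\in(0,1)$.

Let $H$ have size at most $s=\lfloor c\sqrt{n/\log n}\rfloor$. In $H_B$, replace $p(x)$ by a new atom $y_x$ whenever $x\in E$ and $p\in Q\setminus P$. Replace all other atoms by their truth values, which are now fixed. If $H$ covers $O$, then $\{y_x\mid x\text{ has profile }Q\}$ is a minimal model of the resulting theory. By Lemma 2.1 with $w=s$, this has probability at most $e^{-(1-\theta)\delta n/s}$. For small $c$, this bound multiplied by $n^{\kappa s}$ tends to 0. □

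## 4 Short Solutions without Background Knowledge

One might attribute Theorem 3.4 to the power of arithmetic. This section shows that a random relation itself supplies what a clause needs in order to compute.

### 4.1 Definitions inside a Random Relation

Let the only target predicate $p$ have fixed arity $r\ge2$, so that $N=n^r$. Let $M$ be the set of positive literals of a random complete observation. Write $e(x,y)$ for $p(x,y,\dots,y)$.

Put $k=\lceil c\log n\rceil$ for a large constant $c$. The elements of $A=\{0,\dots,k-1\}$ are *anchors*, and the atoms $e(a,y)$ with $a\in A$ and $y\in D$ form the *frame*.

**Lemma 4.1** *(typical relations) With high probability, the following hold.*

- **(E)** *Whenever $S\subseteq S'\subseteq D$ and $|S'|\le12$, some anchor $a$ satisfies $\{y\in S'\mid e(a,y)\in M\}=S$.*
- **(P)** *For every $y$ there are anchors $z,z'$ with $e(0,z),e(0,z'),e(z,y)\in M$ and $e(z',y)\notin M$.*
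- **(R)** *The identity is the only injection $h:A\to D$ such that $e(a,a')\notin M$ implies $e(h(a),h(a'))\notin M$ for all $a,a'\in A$.*

*Proof* Property (E) fails with probability at most $(n+1)^{12}2^{12}(1-2^{-12})^k$. Considering the anchors other than 0 shows that (P) fails with probability at most $2n(3/4)^{k-1}$.

For (R), fix an injection $h$ that moves exactly $j\ge1$ anchors. There are $jk$ pairs $\pi\in A^2$ whose first entry is moved. Each two-element set $\{\pi,h(\pi)\}$ meets the corresponding sets of at most two other pairs. So at least $jk/3$ of these sets are pairwise disjoint. Independently for each of them, with probability $1/4$, we have $e(\pi)\notin M$ and $e(h(\pi))\in M$. There are at most $(kn)^j$ choices of $h$, so (R) fails with probability at most
$$\sum_{j\ge1}\bigl(kn(3/4)^{k/3}\bigr)^j.$$
All three bounds tend to 0 when $c$ is large. □

From now on, fix $M$ with these properties. Minimality concerns arbitrary subsets of $M$, so we need definitions that survive the deletion of atoms outside the frame.

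**Definition 4.1 (definition of a relation)** Let $\varphi(\bar x,\bar z)$ be a conjunction of $e$-literals whose constants are anchors. It *defines* a relation $R$ if:

1. every assignment making $\varphi$ true in $M$ has $\bar x\in R$;
2. every tuple of $R$ extends to an assignment that makes $\varphi$ true in $M$ and puts all atoms of $\varphi$ in the frame.

Definitions with disjoint auxiliary variables can be conjoined and projected. Both conditions are preserved.

**Lemma 4.2** *(small relations) Every non-empty relation on $D$ with arity at most three and at most four tuples has a definition of size $O(k)$.*

*Proof* For a unary relation $S$, conjoin $e(a,x)$ over all anchors $a$ such that $e(a,y)\in M$ for every $y\in S$. By (E), this excludes every $x\notin S$.

Next let $R$ have pairwise disjoint coordinate projections $S_i$. For each $\tau\in R$, (E) gives an anchor $a_\tau$ whose $e$-successors in $\bigcup_iS_i$ are exactly the entries of $\tau$. Then $R$ is defined by
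$$z\in\{a_\tau\mid\tau\in R\}\ \wedge\ \bigwedge_i\bigl(x_i\in S_i\wedge e(z,x_i)\bigr),$$
where the membership conditions are expressed by the unary case.

For general $R$, choose bijections from the $S_i$ onto sets that are disjoint from one another and from all the $S_i$. The graphs of these bijections, and the image of $R$ under them, fall under the preceding case. Conjoin their definitions and project. □

In particular, a Boolean gate of fan-in at most two, acting on $0,1\in D$, has a definition of size $O(k)$. A circuit with $L$ gates therefore has one of size $O(Lk)$.

Let $code(y)\in\{0,1\}^k$ list the truth values in $M$ of $e(a,y)$ for $a\in A$. By (E), different individuals have different codes.

**Lemma 4.3** *(reading a code) The relation $\{(y,code(y))\mid y\in D\}$ has a definition of size $O(k^3)$.*

*Proof* Fix an anchor $a$, and put $I=\{d\in A\mid e(d,a)\in M\}$. By (E), $I$ is non-empty, and $a$ is the only $z$ with $e(d,z)\in M$ for all $d\in I$. Using Lemma 4.2, form
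$$\bigwedge_{d\in I}\Bigl((\beta,v_d)\in\{(0,0),(1,d)\}\wedge e(v_d,z)\Bigr)\wedge e(z,y).$$
If $\beta=1$, this forces $z=a$ and is satisfiable iff $e(a,y)\in M$. If $\beta=0$, it is satisfiable for every $y$ with $z$ an anchor, by (P). In both cases the witnesses can be chosen to use only frame atoms. The formula thus defines the condition that $\beta$ is a bit and that $\beta=1$ implies $e(a,y)\in M$.

Take a second copy with fresh auxiliary variables, with the relation $\{(1,0),(0,d)\}$, and with the last literal negated. It says that $\beta=0$ implies $e(a,y)\notin M$. Together the copies define one bit of the code with $O(k^2)$ literals. Repeat this for all $k$ anchors. □

### 4.2 Brave Solutions

Let $B_{\ne}=\{neq(x,y)\mid x\ne y\}$, which says only that different names denote different individuals.

**Theorem 4.4** *(square-root law for relations) Let $O$ be a random complete observation of a predicate of fixed arity $r\ge2$. With high probability, the following hold.*

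1. *$br(\emptyset,O)$ is $\Omega(\sqrt{N/\log N})$ and $O(\sqrt N\log^3N)$, whereas $cau(\emptyset,O)=\Omega(N/\log N)$.*
2. *Under $B_{\ne}$, there is a brave solution of size $O(\sqrt N\log^3N)$ that contains no constants. There is no constant-free cautious solution of any size.*

*Proof* (1) The lower bounds are Theorem 2.2. For the upper bound, let the code of a target atom be the concatenation of the codes of its arguments. Order $T$ lexicographically by codes. Put $b=\lceil\sqrt N\rceil$, and divide $T$ into at most $b$ intervals of at most $b$ atoms each.

Let $\Gamma$ be a Boolean circuit that receives the codes of $b$ atoms and accepts iff:

- the codes are in non-decreasing order and lie in one interval; and
- the number of distinct codes exceeds the number of atoms of that interval that are false in $M$.

The circuit compares neighbouring inputs and counts the strict increases. For each interval, it then compares the first input, the last input and the count with three fixed values. So $O(bk)$ gates suffice.

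Form the conjunction of $\neg p(\bar x_1),\dots,\neg p(\bar x_b)$, the definitions of the codes of their $rb$ variables, and a definition saying that $\Gamma$ accepts these codes. Let $C$ be its negation. Let $H$ consist of $C$ and the frame atoms belonging to $M$, as facts. Since $n\le\sqrt N$, its size is
$$O(bk^3+nk)=O(\sqrt N\log^3N).$$

By Definition 4.1(1), a violation of $C$ in $M$ would exhibit more false atoms in an interval than it has. Hence $M$ satisfies $H$.

Suppose that $X\subsetneq M$ satisfies the facts of $H$. Then $X$ agrees with $M$ on the frame, and some interval has more false atoms in $X$ than in $M$. List these atoms in order, repeating the last to obtain $b$ entries. The circuit accepts their codes. By Definition 4.1(2), the definitions have witnesses within the frame, and these remain witnesses in $X$. So $X$ violates $C$, and $M$ is minimal.

(2) First replace each fact $e(a,y)$ of $H$ by the clause
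$$e(a,x)\vee\bigvee_{d\in A:\ e(d,y)\notin M}e(d,x).$$
This is true in $M$, by its first atom when $x=y$ and by (E) otherwise. In any subset of $M$, its instance $x=y$ forces the old fact. Thus $M$ remains minimal, and all constants are now anchors.

Next, in every clause replace each anchor $a$ by a new variable $x_a$. Add $neq(x_a,x_{a'})$ to the body for all distinct anchors $a,a'$. Add $e(x_a,x_{a'})$ to the head for all anchors $a,a'$ with $e(a,a')\notin M$.

By (R), an assignment falsifying a new clause in $M$ has $x_a=a$ for all $a$, so it would falsify the old clause. Conversely, in any $X\subseteq M$, a violation of an old clause extends to a violation of the new one by putting $x_a=a$. Hence $M$ is still a minimal model. Each of the $O(nk)$ clauses has grown by $O(k^2)$ literals, which preserves the size bound.

Finally, the minimal models of a constant-free hypothesis under $B_{\ne}$ are closed under permutations of $D$. A cautious solution would have $M$ as its only minimal model. Every permutation would then preserve $M$, contrary to (R). □

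Unlike Theorem 3.4, this upper bound does not extend to all observations. It fails for a very regular one.

**Proposition 4.5** *(inequality is expensive) Let $e$ be a binary target predicate, and let $O$ be the complete observation of $M=\{e(x,y)\mid x\ne y\}$. Every brave solution under the empty background knowledge has at least $\binom n2$ clauses.*

*Proof* Let $H$ be a solution and let $c\ne d$. By minimality, $M'=M\setminus\{e(c,d),e(d,c)\}$ violates some $C\in H$ under an assignment $\sigma$. Let $h:D\to D$ send $c$ to $d$ and fix everything else. Then $e(x,y)\in M'$ iff $h(x)\ne h(y)$.

Consider the equivalence relation on the terms of $C$ generated by identifying the two arguments of each head atom. The map $h\sigma$ is constant on each class, and it separates the two arguments of each body atom.

Suppose that no class contains two distinct constants. Assign to the variables of each class its constant, if it has one, and otherwise its value under $h\sigma$. This leaves the images under $h$ unchanged. Every head atom now has equal arguments, and every body atom has different arguments. So $C$ is false in $M$, a contradiction.

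Hence some class contains two distinct constants. Any two such constants have the same image under $h$, so they are $c$ and $d$. Thus $C$ determines $\{c,d\}$, and different pairs need different clauses. □

Without background knowledge, then, almost every binary relation has a brave solution of size $O(n\log^3n)$, while inequality needs size $\Omega(n^2)$. Table 1 collects the results for random observations.

**Table 1** Least size of a solution for a random observation, with high probability

| Setting | LFS | Brave induction | Cautious induction |
|---|---|---|---|
| Unary, $B_{ar}$, complete | 0 | $\Theta(\sqrt{n/\log n})$ | $\Theta(n/\log n)$ |
| Unary, $B_{ar}$, last $u$ unobserved, $\sqrt{n\log n}\le u\le n/2$ | 0 | $\Theta(n/u)$ | $\Theta(n/\log n)$ |
| Arity at least two, no background, complete | 0 | $N^{1/2+o(1)}$ | $N^{1-o(1)}$ |

## 5 Discussion

### 5.1 Answer Set Programming

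Let hypotheses be disjunctive programs with default negation, but without classical negation, under the answer set semantics (Gelfond and Lifschitz 1991). Read a negative example as requiring absence from the answer set.

**Proposition 5.1** *(default negation) Theorems 2.2, 3.4, 3.6 and 4.4 hold in this setting. In (1), $w$ must bound the number of head atoms and negated target atoms of a rule together.*

*Proof* Our hypotheses contain no default negation, so their answer sets are their minimal models. This gives the upper bounds.

For the lower bounds, ground the program and evaluate its background literals. Then move each remaining $not\,A$ to the head as $A$. An answer set $X$ satisfies the resulting clauses. Any $Y\subseteq X$ satisfying them also satisfies the reduct with respect to $X$, so $Y=X$. Thus answer sets are minimal models of these clauses, and Lemma 2.1 applies. The counting and symmetry arguments are unchanged, apart from the value of $\kappa$. □

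The restrictions on the language are needed. With a new predicate $p'$, the clause $p(x)\vee p'(x)$ covers every observation. Classical negation gives the same effect through the rule $p(x)\,;\neg p(x)$.

Sakama and Inoue (2009) suggest the possible model semantics for inclusive disjunctions. Under that semantics, $p(x)\vee p(t)$ covers every observation containing $p(t)$. So moving from minimal to possible models removes the protection against noise given by Theorem 2.2.

### 5.2 Preferences among Hypotheses

Short hypotheses are preferred in systems such as XHAIL (Ray 2009), which performs brave induction, and in learning by minimum description length (Hocquette *et al.* 2024). Law *et al.* (2018) compare brave induction with other frameworks by their complexity and by the programs they can distinguish. Ji (2015) proposes preferring brave solutions with fewer minimal models. We know of no earlier determination of the size of brave solutions for random data.

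Our results give a quantitative reason for a preference such as Ji's, since a brave solution can be far shorter than the data and still reflect no regularity. They also suggest a simple safeguard. By (1), limiting heads to $w$ atoms forces size $\Omega(N/(w\log n))$ on complete random observations, with high probability when $w=o(N)$. A fixed limit on head size therefore restores the usual compression argument for complete observations, up to a constant factor.

### 5.3 Circuits and Random Structures

The balance between the number of blocks and their width is familiar from depth-three circuits. The satisfiability coding lemma of Paturi *et al.* (1999) gives an estimate of the same kind as Lemma 2.1 for isolated solutions. Lonc and Truszczyński (2006) bound the numbers of minimal models of theories with short clauses.

The closest construction is due to Lecomte and Ramakrishnan (2026). They obtain depth-three circuits of size $2^{O(\sqrt n)}$ for every symmetric function, by testing that shifted block weights are pairwise distinct. Their tests are propositional formulas of exponential size. Moreover, writing out a list of shifts costs a logarithmic number of bits per block, as in Example 1.2. Theorem 3.4 needs the whole test, including its data and its decoder, to fit in $O(q)$ first-order literals. This is what the certificates and the two storage methods of Section 3 provide.

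Identifying the vertices of a random graph by their adjacency to a small set goes back to Babai *et al.* (1980). The expressive power of conjunctions over random structures underlies the work of Łuczak and Nešetřil (2006) on constraint satisfaction. Section 4 needs such definitions to have polylogarithmic size and to keep their witnesses when all atoms outside the frame may be deleted.

## 6 Conclusion

Brave induction was proposed as a compromise between cautious induction and learning from satisfiability. This paper has measured that compromise by the cost of explaining noise. For completely observed unary concepts under arithmetic, the brave size is the square root of the cautious size, up to a constant factor. For random relations of higher arity, the same exponent holds without background knowledge.

The hypotheses constructed here are recursive and contain a long clause, and we do not claim that existing systems would find them. Two questions remain. The bounds in Theorem 4.4(1) differ by a factor of $\log^{7/2}N$. Also, our use of unobserved atoms relies on their occupying a known interval, and we have not determined the brave size when they are scattered at random and the background knowledge does not locate them.
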